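# Multiscale Centres and the Oracle Complexity of Convex Optimization over Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems minimize a convex functional over the probability measures on a $d$-dimensional domain. For smooth functionals, accelerated multiplicative updates reach error $O(\log(k)/k^2)$ after $k$ gradient evaluations (Chizat '22). The rate of the best first-order method has remained open. We determine its exponent. The optimal error is $\Theta(k^{-1/2-1/d})$ for functionals that are Lipschitz in Wasserstein distance, and $k^{-2-2/d}$, up to one logarithmic factor, for smooth ones. For functionals of a known Lipschitz feature map, such as the risk of a convex neural network, the corresponding errors are $\Theta(k^{-1-1/d})$ and $\Theta(k^{-3-2/d})$. The results extend to all Hölder exponents, and the lower bounds hold for randomized methods. The main tool is a centre of a convex set of measures, obtained by averaging minimizers of a multiscale relative entropy. It satisfies a Grünbaum-type inequality, which lets cutting planes handle the coarse scales and entropic regularization the fine scales at additive cost.

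## 1 Introduction

Training an infinitely wide two-layer network, deconvolving spikes and computing a Wasserstein barycentre can all be written as

$$\min_{\mu\in\mathcal P(\Theta)}F(\mu),$$

where $F$ is convex and $\Theta$ is a $d$-dimensional domain. A first-order method learns about $F$ by querying a measure $\mu$ and receiving the value $F(\mu)$ and the gradient $F'(\mu)$, which is a function on $\Theta$. We ask how small the error can be after $k$ queries.

Two classical approaches apply. Mirror descent and its accelerated form converge at essentially the rates $k^{-1/2}$ and $k^{-2}$, whatever the value of $d$. Cutting-plane methods can solve the problem on a grid of about $k$ points, whose mesh is $k^{-1/d}$. We show that one can obtain the *product* of the two gains:

| Objective | Standard gradient methods | Optimal error |
|---|---|---|
| Lipschitz in $W_1$ | $\sqrt{\log(k)/k}$ | $k^{-1/2-1/d}$ |
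| Smooth in $W_1$ | $\log(k)/k^2$ | $k^{-2-2/d}$, within a factor $\log k$ |
| Lipschitz in a feature norm | $k^{-1/2}$ | $k^{-1-1/d}$ |
| Smooth in a feature norm | $k^{-2}$ | $k^{-3-2/d}$ |

Nesting one method inside the other does not give these rates, because the query counts multiply. We need a single potential that accounts for both methods.

Let $y=(y_0,y_1,\dots)$ list the coarse-grainings of a measure at successive scales, and let $x=(x_0,x_1,\dots)$ list reference distributions. For a convex set $C$ of remaining candidates, our potential has the form

$$Z(C)=\int\exp\Big(-\min_{y\in C}\sum_j\sigma_j\,\mathrm{KL}(y_j\|x_j)\Big)\,dx .$$

At coarse scales the reference ranges over a whole simplex, and $Z$ behaves like a volume. At fine scales the reference has few degrees of freedom, and $-\log Z$ behaves like the potential of mirror descent. The next query is guided by the average of the minimizers, weighted by the integrand.

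### 1.1 Contributions

(I) We prove a Grünbaum-type inequality for averaged projections (Theorem 2). It requires only that the divergence be jointly convex, and strongly convex in its first argument.

(II) We use it to construct centres for convex sets of measures (Theorems 3 and 4), and we turn these centres into optimization methods (Theorem 5).

(III) We prove lower bounds for all randomized methods (Theorem 6). Together with (II), they give the optimal rates (Theorem 1).

(IV) With a single scale, the argument closes the classical logarithmic gap for Lipschitz minimization on the $N$-simplex when $k\le cN$. The optimal error is of order $\min\{1,\sqrt{\log(N/k)/k}\}$ (Corollary 1).

### 1.2 Relations with prior work

**Optimization over measures.** The closest work is that of Chizat [7], who studies smooth functions of a Hilbert-valued feature map. He proves the rates $\log(k)/k$ and $\log(k)/k^2$ for plain and accelerated entropic methods. His lower bounds concern the particular Bregman methods he analyses. Conditional gradient methods converge at rate $1/k$ [2, 5]. Siegel and Xu [20] show that compactness of the dictionary improves the exponent of the orthogonal greedy algorithm for least squares.

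**Oracle complexity.** The model is that of Nemirovski and Yudin [18]. Our outer loop is a variant of Lan's accelerated level method [12]. Our hard instances use the locally smoothed maximum of Guzmán and Nemirovski [11]. Randomized lower bounds for nonsmooth problems appear in [4].

Guzmán [10] posed the related problem of $\ell_p$-balls with $\ell_q$-regular objectives. We recall recent preprints on that problem [15] that use stable centres of nested sets together with level methods. We claim no novelty for that principle, or for rates near $1/k$ and $1/k^3$ on an $\ell_1$-ball in the Euclidean norm. Our contribution is the centre of Section 3 and the sharp rates it gives on spaces of measures.

**Volumetric potentials.** The centre-of-gravity method rests on Grünbaum's inequality [9]. Volumes and centroids of parallel bodies are used in contextual search [8, 14]. For the squared Euclidean distance, our potential is the Wills functional [16, 21]. Mourtada [17] relates that functional to coverings and Gaussian widths, and the proof of Theorem 4 uses an estimate of this kind.

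**Multiscale entropies.** Weighted sums of relative entropies across scales are studied by Asadi and Abbe [1]. We use such a sum with a separate, random reference at each scale. Our division of a budget among scales resembles the one used to bound the entropy of convex hulls [6].

## 2 Measures, norms and scales

Logarithms are natural, and $\Delta_N$ is the probability simplex in $\mathbb R^N$. Let $\mathcal X$ be a normed space of measurable functions on $\Theta$ with $\|f\|_\infty\le\|f\|_{\mathcal X}$. We consider two kinds of seminorm on signed measures. The *dual norm* is

$$\|\mu\|_*=\sup_{\|f\|_{\mathcal X}\le1}\int f\,d\mu .$$

A *feature map* is a map $\Phi$ from $\Theta$ to a Hilbert space such that $\|\langle v,\Phi(\cdot)\rangle\|_{\mathcal X}\le\|v\|$ for all $v$. Its *feature norm* is

$$\|\mu\|_\Phi=\Big\|\int\Phi\,d\mu\Big\|=\sup_{\|v\|\le1}\int\langle v,\Phi\rangle\,d\mu .$$

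In either seminorm, $\mathcal P(\Theta)$ has diameter at most $2$.

**Example 1 (Hölder gradients).** Let $\Theta=[0,1]^d$ and $s>0$, and put $m=\lceil s\rceil-1$. The unit ball of $\mathcal X=C^s$ consists of the functions whose partial derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant $1$.

**Example 2 (Wasserstein distance).** Let $\Theta$ be a compact metric space of diameter at most $1$ whose $\varepsilon$-covering numbers are of order $\varepsilon^{-d}$, for some real $d>0$. Let $\|f\|_{\mathcal X}=\max\{\|f\|_\infty,\mathrm{Lip}(f)\}$. Then $\|\mu-\nu\|_*=W_1(\mu,\nu)$. In this example we set $s=1$.

**Definition 1 (Minimax error).** Fix a seminorm, $L>0$ and $\kappa\in[1,2]$. An *objective* is a function $F:\mathcal P(\Theta)\to\mathbb R$, together with gradients $F'(\mu)\in\mathcal X$, such that

$$0\le F(\nu)-\ell_\mu(\nu)\le L\|\nu-\mu\|^\kappa,\qquad \ell_\mu(\nu):=F(\mu)+\int F'(\mu)\,d(\nu-\mu). \tag{1}$$

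A method knows the seminorm, $L$ and $\kappa$. It makes $k$ adaptive queries $\mu\mapsto(F(\mu),F'(\mu))$ and outputs $\hat\mu\in\mathcal P(\Theta)$. Write $F^*=\inf F$. The *minimax error* $\mathcal E_k(\|\cdot\|)$ is the infimum, over possibly randomized methods, of $\sup_F\mathbb E[F(\hat\mu)-F^*]$.

The case $\kappa=1$ covers convex objectives with bounded subgradients. The case $\kappa=2$ covers those with Lipschitz gradients. Our main result is the following.

**Theorem 1.** *In Examples 1 and 2 there are constants $c,C>0$, depending only on $d$, $s$ and the covering constants, such that the following hold for all $k\ge1$ and $\kappa\in[1,2]$.*

*(a) With $\beta=\frac{3\kappa}2-1+\frac{\kappa s}d$,*

$$\frac{cL\,k^{-\beta}}{(\log 2k)^{\kappa-1}}\le\mathcal E_k(\|\cdot\|_*)\le CL\,k^{-\beta}.$$

*(b) With $\beta'=2\kappa-1+\frac{\kappa s}d$,*

$$cL\,k^{-\beta'}\le\sup_\Phi\mathcal E_k(\|\cdot\|_\Phi)\le CL\,k^{-\beta'}.$$

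*The upper bounds are attained by deterministic methods.*

The upper bounds use the geometry of $\Theta$ only through the following notion.

**Definition 2 (Scale profile).** The space $\mathcal X$ has *profile* $(N_j,r_j)_{j\ge0}$ if the following holds for every $\eta>0$. There are a finite $J$, measurable partitions of unity $(\varphi_{j,a})_{a\le N_j}$ for $j\le J$, and linear functionals $c_{j,a}$ on $\mathcal X$, such that $\|f\|_{\mathcal X}\le1$ implies

$$|c_{j,a}(f)|\le r_j,\qquad\Big\|f-\sum_{j\le J}\sum_ac_{j,a}(f)\varphi_{j,a}\Big\|_\infty\le\eta .$$

The *coarse-graining* of $\mu$ at scale $j$ is $T_j\mu=(\int\varphi_{j,a}\,d\mu)_a\in\Delta_{N_j}$. The definition gives

$$\|\mu-\nu\|_*\le2\eta+\sum_{j\le J}r_j\|T_j\mu-T_j\nu\|_1. \tag{2}$$

**Proposition 1.** *In Examples 1 and 2:*

*(i) $\mathcal X$ has profile $N_j=\lceil A2^{jd}\rceil$, $r_j=A2^{-js}$, for a constant $A\ge1$.*

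*(ii) For every $n$ there are $h\ge cn^{-s/d}$, points $\theta_a^\pm$ and functions $\psi_a$, for $a\le n$, such that $\psi_a(\theta_b^\pm)=\pm h\mathbf 1\{a=b\}$ and $\|\sum_av_a\psi_a\|_{\mathcal X}\le\|v\|_\infty$ for all $v$.*

All proofs are in the Appendix.

## 3 Multiscale centres

**Definition 3 (Stable centre).** A *centre* assigns a point $c(B)\in B$ to every nonempty convex $B\subseteq\mathcal P(\Theta)$. It is *$(\delta,M)$-stable* if $m\le M$ for every chain $B_0\supseteq\dots\supseteq B_m$ of nonempty convex sets satisfying

$$\|\nu-c(B_{t-1})\|>\delta\quad\text{for all }\nu\in B_t\text{ and }1\le t\le m .$$

### 3.1 Averaged projections

Let $Y$ be a compact convex set in a finite-dimensional space with norm $|\cdot|$. Let $X$ be a finite-dimensional convex set, open in its affine hull, and let $dx$ be a multiple of Lebesgue measure on it. Let $D:Y\times X\to[0,\infty)$ be continuous and jointly convex. Assume that for some $\tau>0$ and all $t\in[0,1]$,

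$$D((1-t)y+ty',x)\le(1-t)D(y,x)+tD(y',x)-\frac{t(1-t)}{2\tau^2}|y-y'|^2. \tag{3}$$

For a nonempty compact convex $C\subseteq Y$, let $y_C(x)$ minimize $D(\cdot,x)$ over $C$, and let $V_C(x)$ be the minimum value. The minimizer is unique by (3), and hence continuous in $x$. Assuming $Z(Y)<\infty$, define

$$Z(C)=\int_Xe^{-V_C(x)}dx,\qquad\bar y(C)=\frac1{Z(C)}\int_Xy_C(x)\,e^{-V_C(x)}dx\ \in C .$$

**Theorem 2.** *(a) If $C'\subseteq C$ is nonempty, compact and convex, and lies at distance at least $4\tau$ from $\bar y(C)$, then $Z(C')\le\frac45Z(C)$.*

*(b) Suppose that $Z(Y)\le e^HZ(\{y\})$ for all $y\in Y$. Suppose also that an affine map $T:\mathcal P(\Theta)\to Y$ satisfies $\|\mu-\nu\|\le|T\mu-T\nu|+\tau/2$. Then there is a $(5\tau,5H)$-stable centre.*

The law of the projection $y_C(x)$ need not be log-concave, so Grünbaum's inequality does not apply to it. The proof uses instead that $t\mapsto Z(C\cap\{g\ge t\})$ is log-concave for every linear $g$. By (3), this function agrees, after normalization, with the tail of $g(y_C(x))$ up to a blur of width about $\tau$.

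### 3.2 Multiscale relative entropy

Fix a profile. For each $j$, choose a weight $\sigma_j>0$ and an integer $1\le n_j\le N_j$. Split $\{1,\dots,N_j\}$ into $n_j$ nonempty groups of size at most $\lceil N_j/n_j\rceil$. For $x_j\in\Delta_{n_j}$, let $\tilde x_j\in\Delta_{N_j}$ spread the mass of each group uniformly over that group. We use

$$D(y,x)=\sum_j\sigma_j\,\mathrm{KL}(y_j\|\tilde x_j). \tag{4}$$

**Theorem 3.** *For the dual norm there is a $(5\tau,5H)$-stable centre whenever the following sums are finite:*

$$\tau^2=\sum_j\frac{r_j^2}{\sigma_j},\qquad H=\sum_j\Big[\sigma_j\log\Big\lceil\frac{N_j}{n_j}\Big\rceil+(n_j-1)\Big(2+\log\Big(1+\frac{\sigma_j}{n_j}\Big)\Big)\Big].$$

*In particular, in Examples 1 and 2 there is a $(Cn^{-1/2-s/d},Cn)$-stable centre for every $n\ge1$.*

The two terms in $H$ come from the chain rule of relative entropy. The distribution within groups costs a logarithm of the group size, as in mirror descent. The distribution between groups costs its dimension, as in a cutting-plane method.

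### 3.3 Feature norms

For a feature norm we apply Theorem 2 to the squared Euclidean distance, and again bound the potential scale by scale.

**Theorem 4.** *In Examples 1 and 2, for every feature map and every $n\ge1$, there is a $(Cn^{-1-s/d},Cn)$-stable centre for $\|\cdot\|_\Phi$. The constant $C$ does not depend on $\Phi$.*

## 4 From centres to optimization

Algorithm 1 keeps a measure $\mu$, an upper bound $u$ on $F(\mu)$, and a set $B$ containing every measure of value at most $u-\varepsilon$. Each query either lowers $u$, cuts $B$ far from its centre, or ends the stage.

**Algorithm 1 (One stage).** The input is an integer $n$, a $(\delta,M)$-stable centre, and a pair $(\mu,u)$ with $F(\mu)\le u$.

1. Set $\varepsilon\leftarrow2L\delta^\kappa n^{1-\kappa}$ and $B\leftarrow\mathcal P(\Theta)$.
2. Query $z=(1-\frac1n)\mu+\frac1nc(B)$. Set $B'\leftarrow\{\nu\in B:\ell_z(\nu)\le u-\varepsilon\}$.
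3. If $B'$ is empty, return $(\mu,u)$.
4. *(Descent)* If some $\nu\in B'$ has $\|\nu-c(B)\|\le\delta$, set $\mu\leftarrow(1-\frac1n)\mu+\frac1n\nu$ and $u\leftarrow u-\frac\varepsilon{2n}$.
5. *(Cut)* Otherwise, set $B\leftarrow B'$.
6. Go to line 2.

**Theorem 5.** *Let $A\ge1$. Suppose that for every $n$ there is a $(\delta_n,An)$-stable centre, where $\delta_n$ is nonincreasing, $\delta_1\ge2$ and $\delta_n\le A\delta_{2n}$. Running Algorithm 1 for $n=2,4,8,\dots$ gives*

$$\mathcal E_k\le C_A\,L\,\delta_k^\kappa\,k^{1-\kappa},$$

*where $C_A$ depends only on $A$.*

## 5 Lower bounds

**Theorem 6.** *Let $n\ge8k$ and $p\in\{2,\infty\}$. Let $f_1,\dots,f_n\in\mathcal X$, and write $f(\mu)=(\int f_i\,d\mu)_{i\le n}$. Suppose that*

$$\|f(\mu)-f(\nu)\|_p\le\|\mu-\nu\|\qquad\text{and}\qquad f(\mathcal P(\Theta))\supseteq[-\gamma,\gamma]^n.$$

*Put $\Lambda=1$ if $p=2$, and $\Lambda=\log n$ if $p=\infty$. Then $\mathcal E_k\ge cL\gamma^\kappa(k\Lambda)^{1-\kappa}$ for an absolute constant $c>0$.*

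Lower bounds for randomized methods often hide the instance in a space of dimension much larger than $k$. Here that would force the instance onto a finer scale and lose the exponent. We keep $n=O(k)$ by using random offsets and a leave-one-out argument.

## 6 Applications

### 6.1 The finite simplex

Take $\Theta=\{1,\dots,N\}$ with the supremum norm, so that the dual norm is $\ell_1$. Take $\kappa=1$. The classical bounds are $O(L\sqrt{\log(N)/k})$ from mirror descent and $\Omega(L/\sqrt k)$ [18].

**Corollary 1.** *There is an absolute $c>0$ such that, for $1\le k\le cN$, the minimax error is within absolute constant factors of $L\min\{1,\sqrt{\log(N/k)/k}\}$.*

### 6.2 Networks and barycentres

Consider a two-layer network with bounded inputs, a Lipschitz activation $\phi$, hidden weights on the sphere $\mathbb S^d$, and output weights of total variation at most $1$. Take $\Theta=\mathbb S^d\times\{\pm1\}$ and $\Phi(w,\pm)=\pm\phi(\langle w,\cdot\rangle)$, viewed in $L^2$ of the data distribution. After rescaling by constants, Theorem 1(b) gives error $O(k^{-3-2/d})$ for every smooth convex loss. It gives $O(k^{-1-1/d})$ for every Lipschitz convex loss.

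The barycentre objective $\sum_i\lambda_iW_1(\mu,\nu_i)$ satisfies (1) with $\kappa=1$ in the dual norm. Theorem 1(a) gives error $O(k^{-1/2-1/d})$.

### 6.3 Scope

These results count oracle calls. We make no claim about running time, and the constants depend on $d$. The lower bounds are worst-case over the classes in Theorem 1, so a particular application may be easier. In Theorem 1(a), a factor $(\log k)^{\kappa-1}$ remains open when $\kappa>1$.

## Appendix A. Proofs for Section 2

**Proof of Proposition 1(i).** A partition of unity can be padded with zero functions, so upper bounds on $N_j$ suffice.

In Example 1, partition $\Theta$ into dyadic cubes of side $2^{-j}$. On each cube take the rescaled tensor Bernstein basis of coordinate degree $m$, extended by zero. These $(m+1)^d2^{jd}$ functions form a partition of unity.

Let $P_jf$ equal, on each cube, the degree-$m$ Taylor polynomial of $f$ at the centre of the cube. Put $P_{-1}f=0$. If $\|f\|_{\mathcal X}\le1$, then $\|f-P_jf\|_\infty\le C2^{-js}$. On each cube of level $j$, the difference $P_jf-P_{j-1}f$ is therefore a polynomial of degree at most $m$ bounded by $C2^{-js}$. Its Bernstein coefficients are linear in $f$. They are at most $C2^{-js}$ in absolute value, by rescaling and equivalence of norms in finite dimension. Summing over $j\le J$ proves the claim.

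In Example 2, take $2^{-j}$-nets of size $O(2^{jd})$. Let $q_J(\theta)$ be a nearest point to $\theta$ in the net of level $J$. Recursively, let $q_{j-1}(\theta)$ be a nearest point to $q_j(\theta)$ in the net of level $j-1$. Break ties by a fixed order, and put $\varphi_{j,a}=\mathbf 1\{q_j=a\}$. Then

$$f\circ q_J=f\circ q_0+\sum_{j=1}^J(f\circ q_j-f\circ q_{j-1}).$$

The term of level $j$ is a function of $q_j$, is linear in $f$, and is bounded by $2^{1-j}$. Finally, $\|f-f\circ q_J\|_\infty\le2^{-J}$. ∎

**Proof of Proposition 1(ii).** Choose $2n$ points $\theta_a^\pm$ that are $\rho$-separated, with $\rho\le1$ of order $n^{-1/d}$. In Example 1 use a grid. In Example 2 such points exist because a maximal separated set is a cover. We place disjointly supported bumps of height $h$ at these points. Then $\psi_a$ is the bump at $\theta_a^+$ minus the bump at $\theta_a^-$.

In Example 2, use the bumps $(\rho/2-\mathrm{dist}(\cdot,\theta))_+$. Every signed sum of them is $1$-Lipschitz and bounded by $1$.

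In Example 1, use $c\rho^s\zeta((\cdot-\theta)/\rho)$. Here $\zeta$ is smooth, is supported in $(-\frac12,\frac12)^d$, and has $\zeta(0)=1$. The derivatives of order $i\le m+1$ of a signed sum are $O(c\rho^{s-i})$. Over a distance $t$, its derivatives of order $m$ therefore change by

$$O\big(c\min\{\rho^{s-m},\rho^{s-m-1}t\}\big)=O(ct^{s-m}).$$

So the sum has norm at most $1$ when $c$ is small. In both examples, convexity extends the bound from sign vectors to all $v$ with $\|v\|_\infty\le1$. ∎

## Appendix B. Proofs for Section 3

We use Prékopa's theorem [19]: integrating a log-concave function over some of its variables gives a log-concave function.

**Proof of Theorem 2(a).** Apply (3) between $y_C(x)$ and $y\in C$, use minimality, and let $t\to0$. This gives

$$D(y,x)\ge V_C(x)+\frac{|y-y_C(x)|^2}{2\tau^2}. \tag{5}$$

By separation, there is a linear $g$ with $|g(y)|\le|y|$ such that $g\le t_0-4\tau$ on $C'$, where $t_0=g(\bar y(C))$. Draw $x$ with density $e^{-V_C}/Z(C)$, and put $G=g(y_C(x))$. Then $\mathbb EG=t_0$. Define

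$$C_t=C\cap\{g\ge t\},\qquad\Psi(t)=Z(C_t)/Z(C),$$

with $V_\emptyset=\infty$ and $Z(\emptyset)=0$.

The function $(x,t)\mapsto V_{C_t}(x)$ is convex, because it is the partial minimum of a jointly convex function under a jointly convex constraint. Hence $\Psi$ is log-concave. It is positive for $t\le\max_Cg$. Moreover $\Psi(t)\ge\mathbb P(G\ge t)$, since $V_{C_t}(x)=V_C(x)$ whenever $G\ge t$.

Let $G'$ be an independent copy of $G$, and let $U=\mathbb P(G'\ge G\mid G)$. Then $\mathbb P(U\le u)\le u$ for $u\in[0,1]$, so $\mathbb E\log U\ge-1$. By Jensen's inequality,

$$\log\Psi(t_0)\ge\mathbb E\log\Psi(G)\ge\mathbb E\log U\ge-1 .$$

Put $\pi=\mathbb P(G\ge t_0-2\tau)$. If $G<t_0-2\tau$, every point of $C_{t_0}$ is at distance at least $2\tau$ from $y_C(x)$. Then (5) gives $V_{C_{t_0}}(x)\ge V_C(x)+2$. Therefore

$$e^{-1}\le\Psi(t_0)\le\pi+e^{-2}.$$

If instead $G\ge t_0-2\tau$, every point of $C'$ is at distance at least $2\tau$ from $y_C(x)$. Then $V_{C'}(x)\ge V_C(x)+2$. Since $V_{C'}\ge V_C$ everywhere,

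$$\frac{Z(C')}{Z(C)}\le1-\pi(1-e^{-2})\le1-(e^{-1}-e^{-2})(1-e^{-2})<\frac45 .\qquad∎$$

**Proof of Theorem 2(b).** Given $B$, let $C$ be the closure of $T(B)$. Since $\bar y(C)\in C$, we can choose $c(B)\in B$ with $|Tc(B)-\bar y(C)|\le\tau/2$.

Consider a chain as in Definition 3 with $\delta=5\tau$, and let $C^{(t)}$ be the closure of $T(B_t)$. For $\nu\in B_t$,

$$|T\nu-\bar y(C^{(t-1)})|\ge5\tau-\tfrac\tau2-\tfrac\tau2=4\tau .$$

By part (a), $Z(C^{(m)})\le e^{-m/5}Z(Y)$. Since $C^{(m)}$ contains a point, $Z(C^{(m)})\ge e^{-H}Z(Y)$. Hence $m\le5H$. ∎

For Theorem 3 we first bound the contribution of one scale.

**Lemma 1.** *Split $N$ symbols into $n$ nonempty groups of size at most $b$. Let $x$ be uniform on $\Delta_n$. For every $y\in\Delta_N$ and $\sigma>0$,*

$$-\log\mathbb E\,e^{-\sigma\mathrm{KL}(y\|\tilde x)}\le\sigma\log b+(n-1)\big(2+\log(1+\sigma/n)\big).$$

**Proof.** Let $\hat y\in\Delta_n$ be the vector of group masses of $y$. By the chain rule,

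$$\mathrm{KL}(y\|\tilde x)\le\mathrm{KL}(\hat y\|x)+\log b .$$

This settles the case $n=1$. For $n\ge2$, put $\alpha=n/(n+\sigma)$. The set $(1-\alpha)\hat y+\alpha\Delta_n$ has probability $\alpha^{n-1}=(1+\sigma/n)^{-(n-1)}$. On this set $x\ge(1-\alpha)\hat y$ coordinatewise, so

$$\sigma\,\mathrm{KL}(\hat y\|x)\le\sigma\log(1+n/\sigma)\le n\le2(n-1).$$

Restricting the expectation to this set proves the lemma. ∎

**Proof of Theorem 3.** Apply Definition 2 with $\eta=\tau/4$. Take

$$Y=\prod_{j\le J}\Delta_{N_j},\qquad|y|=\sum_{j\le J}r_j\|y_j\|_1,\qquad T=(T_j)_{j\le J}.$$

Let $X$ be the product of the relative interiors of the simplices $\Delta_{n_j}$, with the uniform probability measure. The function (4) is nonnegative, continuous and jointly convex on $Y\times X$.

Negative entropy is $1$-strongly convex in $\ell_1$ on the simplex, by Pinsker's inequality. By Cauchy–Schwarz, $|y|^2\le\tau^2\sum_j\sigma_j\|y_j\|_1^2$. Together these give (3).

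We have $Z(Y)\le1$. The integral $Z(\{y\})$ factorizes over scales, so Lemma 1 gives $Z(\{y\})\ge e^{-H}$. By (2), Theorem 2(b) applies. This proves the first claim.

Now take the profile of Proposition 1. Define $j_0$ by $2^{j_0d}\le n<2^{(j_0+1)d}$, and choose the parameters as follows.

- *Coarse scales, $j=j_0-i$ with $0\le i\le j_0$.* Take $n_j=N_j$ and $\sigma_j=n2^{3si}$. Since $N_j\asymp n2^{-di}$, the contribution to $H$ is $O(n(1+i)2^{-di})$.
- *Fine scales, $j=j_0+i$ with $i\ge1$.* Take $n_j=\lceil n2^{-i}\rceil\le N_j$ and $\sigma_j=n2^{-si}$. Then $\log\lceil N_j/n_j\rceil=O(i)$, $n_j-1\le n2^{-i}$ and $\sigma_j/n_j\le2^i$. The contribution to $H$ is $O(ni(2^{-si}+2^{-i}))$.

In both cases $r_j^2/\sigma_j=A^22^{-2sj_0}2^{-si}/n$. Summing over scales gives $H=O(n)$ and $\tau^2=O(n^{-1-2s/d})$. ∎

For Theorem 4 we need the following inequality of McMullen [16], in the Gaussian form given by Vitale [21]. For a compact set $Q\subset\mathbb R^e$, put

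$$W(Q)=(2\pi)^{-e/2}\int\exp\big(-\tfrac12\mathrm{dist}(x,Q)^2\big)\,dx,\qquad w(Q)=\mathbb E\sup_{y\in Q}\langle\xi,y\rangle,$$

where $\xi$ is standard Gaussian. If $Q$ is convex, then $\log W(Q)\le w(Q)$. By its definition, $W$ is also monotone, translation invariant and subadditive under unions.

**Proof of Theorem 4.** Put $\tau=n^{-1-s/d}$, and apply Definition 2 with $\eta=\tau/4$. The functional $v\mapsto c_{j,a}(\langle v,\Phi\rangle)$ has norm at most $r_j$. It is therefore represented by a vector $e_{j,a}$ with $\|e_{j,a}\|\le r_j$.

Let $X$ be the span of these finitely many vectors, with the Hilbert norm $|\cdot|$. Define

$$T\mu=\sum_{j,a}(T_j\mu)_a\,e_{j,a},\qquad Y=\sum_j\mathrm{conv}\{e_{j,a}:a\le N_j\},\qquad D(y,x)=\frac{|y-x|^2}{2\tau^2}.$$

Then (3) holds, and $\|\mu-\nu\|_\Phi\le|T\mu-T\nu|+\tau/2$. Also $Z(Y)/Z(\{y\})=W(Y/\tau)$. By Theorem 2(b), it remains to show that $\log W(Y/\tau)=O(n)$.

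Choose real numbers $m_j>0$. Every $y\in\Delta_{N_j}$ can be written as $\lfloor m_jy\rfloor/m_j+u$, where $u\in[0,1/m_j]^{N_j}$ and $\sum_au_a\le1$. Let $Q_j$ be the convex set of vectors $\sum_au_ae_{j,a}$ with such $u$.

The vector $\lfloor m_jy\rfloor$ takes at most $\binom{N_j+\lfloor m_j\rfloor}{\lfloor m_j\rfloor}\le\exp(h_j)$ values, where

$$h_j=\min\big\{m_j\big(1+\log(1+N_j/m_j)\big),\ N_j\big(1+\log(1+m_j/N_j)\big)\big\}.$$

So $Y$ is covered by $\exp(\sum_jh_j)$ translates of $\sum_jQ_j$. Hence

$$\log W(Y/\tau)\le\sum_jh_j+\frac1\tau\sum_jw(Q_j). \tag{6}$$

The variables $\xi_a=\langle\xi,e_{j,a}\rangle/r_j$ are centred Gaussians of variance at most $1$. For $t\ge0$,

$$\sum_au_a\xi_a\le t+\frac1{m_j}\sum_a(\xi_a-t)_+ .$$

Taking expectations gives $w(Q_j)\le r_j\big(t+(N_j/m_j)\exp(-t^2/2)\big)$. With $j_0$ as in the previous proof, choose the parameters as follows.

- For $j=j_0-i$ with $i\ge0$, take $m_j=N_j2^{2si}$ and $t=0$. Then $h_j=O(n(1+i)2^{-di})$ and $w(Q_j)=O(n^{-s/d}2^{-si})$.
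- For $j=j_0+i$ with $i\ge1$, take $m_j=n2^{-i}$ and $t=\sqrt{2\log(N_j/m_j)}$. Then $h_j=O(ni2^{-i})$ and $w(Q_j)=O(n^{-s/d}\sqrt i\,2^{-si})$.

Both terms in (6) are therefore $O(n)$. ∎

## Appendix C. Proofs for Section 4

**Lemma 2.** *Suppose Algorithm 1 starts with $u=u_0$. It stops after at most $1+M+2n(u_0-F^*)/\varepsilon$ queries. Its output satisfies $F(\mu)\le u\le F^*+\varepsilon$.*

**Proof.** We check two invariants: $F(\mu)\le u$, and $B\supseteq\{F\le u-\varepsilon\}$. The second holds because $\ell_z\le F$ and $u$ never increases.

For the first, consider a descent step with new point $\mu^+$. Then $\mu^+-z=(\nu-c(B))/n$. By (1),

$$F(\mu^+)\le\Big(1-\frac1n\Big)\ell_z(\mu)+\frac1n\ell_z(\nu)+L\Big(\frac\delta n\Big)^\kappa\le u-\frac\varepsilon n+\frac\varepsilon{2n}.$$

The right side is the new value of $u$.

Since $u\ge F^*$ throughout, there are at most $2n(u_0-F^*)/\varepsilon$ descents. By stability there are at most $M$ cuts. At termination $\{F\le u-\varepsilon\}\subseteq B'=\emptyset$, so $u\le F^*+\varepsilon$. ∎

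**Proof of Theorem 5.** Put $\varepsilon_n=2L\delta_n^\kappa n^{1-\kappa}$. This sequence is nonincreasing, and $\varepsilon_n\le2A^2\varepsilon_{2n}$.

To start, query any $\mu_0$. Choose $\mu$ with $\ell_{\mu_0}(\mu)\le\inf\ell_{\mu_0}+L\delta_1^\kappa$, and put $u=\ell_{\mu_0}(\mu)+L\delta_1^\kappa$. The diameter is at most $\delta_1$, so $F(\mu)\le u\le F^*+\varepsilon_1$. Call this stage $1$.

By Lemma 2 and induction, stage $n\in\{2,4,\dots\}$ ends with $u\le F^*+\varepsilon_n$. It uses at most $1+An+4A^2n\le6A^2n$ queries. All stages through $n$ thus use at most $12A^2n$ queries.

Return the output of the last stage completed within $k$ queries. Its index satisfies $n>k/(24A^2)$, so its error is at most $\varepsilon_n\le C_A\varepsilon_k$. ∎

## Appendix D. Proofs for Section 5

Put $q=2$ if $p=2$, and $q=1+1/\log n$ if $p=\infty$. For $\chi>0$ define

$$S(v)=\max_{\lambda\in\Delta_n}\Big\{\langle\lambda,v\rangle-\frac\chi2\|\lambda\|_q^2\Big\}.$$

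Let $S_i$ be the same maximum under the extra constraint $\lambda_i=0$.

**Lemma 3.** *The functions $S$ and $S_i$ are convex and differentiable, and the following hold.*

1. *$\max_iv_i-\chi/2\le S(v)\le\max_iv_i$.*
2. *$S(v')-S(v)-\langle\nabla S(v),v'-v\rangle\le4(\Lambda/\chi)^{\kappa-1}\|v'-v\|_p^\kappa$, and likewise for $S_i$.*
3. *If $v_i<\max_{l\ne i}v_l-\chi$, then $S$ and $S_i$ have the same value and gradient at $v$.*

**Proof.** The first claim is immediate.

The function $\frac12\|\lambda\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$ [3]. When $p=\infty$ we also have $\|\lambda\|_1\le e\|\lambda\|_q$. In both cases the penalty is therefore $\chi/(e^2\Lambda)$-strongly convex in the norm dual to $\ell_p$. By conjugate duality, the gradient of $S$ is the unique maximizer, and the remainder in claim 2 is at most $e^2\Lambda\|v'-v\|_p^2/(2\chi)$. Since gradients lie in $\Delta_n$, the remainder is also at most $2\|v'-v\|_p$. The geometric mean of these bounds, with weights $\kappa-1$ and $2-\kappa$, gives claim 2. The same argument applies to $S_i$.

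On $\Delta_n$, the partial derivatives of $\frac12\|\lambda\|_q^2$ lie in $[0,1]$. Under the hypothesis of claim 3, moving mass from $i$ to a largest coordinate of $v$ strictly increases the objective. So the maximizer has $\lambda_i=0$. ∎

**Proof of Theorem 6.** Draw independent uniform signs $\xi_i$ and independent offsets $b_i$ uniform on $[0,\gamma/2]$. Put

$$\chi=\frac\gamma{16k},\qquad\omega=\frac L4\Big(\frac\chi\Lambda\Big)^{\kappa-1},\qquad v_i(\mu)=\xi_if_i(\mu)+b_i,\qquad F=\omega S\circ v .$$

With gradients given by the chain rule, Lemma 3 shows that $F$ satisfies (1). So does $F_i=\omega S_i\circ v$, which does not depend on $(\xi_i,b_i)$.

Some $\mu$ has $f(\mu)=-\gamma\xi$, so $F^*\le-\omega\gamma/2$. If $\xi_if_i(\hat\mu)\ge0$ for any $i$, then $F(\hat\mu)\ge-\omega\chi/2$. In that case the error is at least $\omega\gamma/4$.

Condition on the internal randomness of the method. Run it on $F_i$, and denote its queries by $\mu_1^i,\dots,\mu_k^i$ and its output by $\hat\mu^i$. Put $m_t^i=\max_{l\ne i}v_l(\mu_t^i)$. All these objects are independent of $(\xi_i,b_i)$. Define the event

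$$E_i=\{v_i(\mu_t^i)\ge m_t^i-\chi\text{ for some }t\le k\}.$$

Outside $E_i$, claim 3 of Lemma 3 and induction show that the runs on $F$ and $F_i$ coincide. On $E_i$, let $t$ be the first such time. Then $\mu_t^i$ is also the $t$-th query of the run on $F$, and one of two cases occurs.

- $v_i(\mu_t^i)>m_t^i$. Then $i$ is the unique largest coordinate at a query of the run on $F$. At most $k$ indices have this property.
- $v_i(\mu_t^i)\in[m_t^i-\chi,m_t^i]$. By independence of $b_i$, the probability that this holds for some $t$ is at most $2k\chi/\gamma=1/8$.

Hence $\sum_i\mathbb P(E_i)\le k+n/8\le n/4$, and some $i$ has $\mathbb P(E_i)\le1/4$.

By independence of $\xi_i$, we have $\xi_if_i(\hat\mu^i)\ge0$ with probability at least $1/2$. So $\xi_if_i(\hat\mu)\ge0$ with probability at least $1/4$. The expected error is thus at least $\omega\gamma/16$. Averaging over the internal randomness proves the theorem. ∎

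## Appendix E. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** For the upper bounds, apply Theorem 5. In (a), Theorem 3 gives $\delta_n=Cn^{-1/2-s/d}$. In (b), Theorem 4 gives $\delta_n=Cn^{-1-s/d}$. We may take $C\ge2$.

For the lower bounds, let $n$ be the least power of two with $n\ge8k$. Take $\psi_a$ and $h$ from Proposition 1(ii). The vectors $(\int\psi_a\,d\mu)_a$ cover $hB_1^n$, where $B_p^n$ denotes the unit ball of $\ell_p^n$.

(a) Let $Q$ be an $n\times n$ Hadamard matrix, and put $f_i=\sum_aQ_{ia}\psi_a$. Then $\|f_i\|_{\mathcal X}\le1$. Since $B_1^n\supseteq n^{-1/2}B_2^n$ and $n^{-1/2}Q$ is orthogonal,

$$f(\mathcal P(\Theta))\supseteq hQB_1^n\supseteq hB_2^n\supseteq hn^{-1/2}B_\infty^n .$$

Apply Theorem 6 with $p=\infty$ and $\gamma=h/\sqrt n$.

(b) The map $\Phi=(\psi_1,\dots,\psi_n)$ is a feature map into $\mathbb R^n$. Apply Theorem 6 with $f_i=\psi_i$, $p=2$ and $\gamma=h/n$. ∎

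**Proof of Corollary 1.** The finite simplex has a profile with a single scale, $N_0=N$ and $r_0=1$. In Theorem 3 take $n_0=\min\{n,N\}$ and $\sigma_0=n/\log(2+N/n)$. Then $H=O(n)$, and the centre is stable at radius

$$\delta_n=5\sqrt{\log(2+N/n)/n}.$$

We have $\delta_1\ge2$ and $\delta_n\le2\delta_{2n}$, so Theorem 5 gives error $O(L\delta_k)$. One query already gives error $O(L)$, since the diameter is $2$. This proves the upper bound.

For the lower bound we use the following consequence of the inclusion theorem for random sign polytopes in [13]. There are absolute constants $c_0,C_0>0$ such that, for $C_0n\le N'\le2^n$, some $N'$ vectors in $\{\pm1\}^n$ have an absolutely convex hull containing

$$c_0\big(B_\infty^n\cap\sqrt{\log(N'/n)}\,B_2^n\big).$$

Take $n=8k$ and $N'=\lfloor N/2\rfloor$. If $N'>2^n$, use all sign vectors instead. Assign these vectors and their negatives to points of $\Theta$, and assign the zero vector to any remaining points. Let $f_i$ be the $i$-th coordinate of the assigned vector. Theorem 6 then applies with $p=\infty$, $\kappa=1$ and $\gamma$ of order $\min\{1,\sqrt{\log(N/k)/k}\}$. ∎

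## References

1. A. R. Asadi and E. Abbe. Maximum multiscale entropy and neural network regularization. arXiv:2006.14614, 2020.
2. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
3. K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
4. G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
5. K. Bredies and H. Pikkarainen. Inverse problems in spaces of measures. *ESAIM: COCV*, 2013.
6. B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 1999.
7. L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. *Open J. Math. Optim.*, 2022.
8. S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
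9. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
10. C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.
11. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
12. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.
13. A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.
14. A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
15. D. Martínez-Rubio, B. Bullins, C. Guzmán and coauthors. Preprints on first-order oracle complexity in nondual $\ell_p/\ell_q$ settings, 2026. Cited from memory; no proof here depends on them.
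16. P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.
17. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
18. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
19. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
20. J. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory*, 2022.
21. R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.
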